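# One matrix completion for a whole family of local max norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The local max norms interpolate between the trace norm and the max norm, and one of them is usually selected by cross-validation. We ask whether a single completion of a partially observed $n\times n$ matrix can be nearly minimal for all of the interpolating norms at once. The minimizer at either end can be off by a factor of order $\sqrt n$ at the other. We show that some completion is nevertheless within a factor $O(\log\log n)$ of optimal along the entire multiplicative interpolation, for every pattern of observations. This order is sharp: for the two end norms alone, the best factor is $(1/\pi+o(1))\ln\ln n$. For the class of all permutation-invariant local max norms, a power of $\log n$ is necessary and sufficient. As an application, we obtain one estimator whose error bound on every submatrix is governed by the norm suited to that submatrix.

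## 1 Introduction

A standard way to reconstruct a matrix $Y\in\mathbb R^{n\times m}$ from some of its entries is to choose, among the matrices that fit the data, one of smallest norm. Foygel, Srebro and Salakhutdinov [1] introduced the local max norms, which offer a continuum of such choices running from the trace norm to the max norm. Different norms in this family give different learning guarantees, and their minimizers can be far apart.

In this paper, we determine how much is lost by asking one matrix to serve the whole continuum. The loss is of order $\log\log n$ (Theorems 1 and 2). We also show that this fails for all symmetric local max norms together (Theorem 3), and we derive a learning guarantee (Theorem 4). Complete proofs are in the Supplementary Materials.

**Notation** We take $n\ge m$ and $n\geq16$, and write $\Delta_{[n]}$ for the simplex on $[n]$. The entrywise product is $\circ$, and $\mathbf 1_U$ is the indicator of $U$. Constants in $O(\cdot)$ and $\lesssim$ are absolute. We fix probability weights on the rows and on the columns, both denoted $\mu$, with every weight at least $1/\Gamma$. We write $\|u\|_\mu^2=\sum_i\mu_iu_i^2$.

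### 1.1 Local max norms

For closed convex sets $\mathcal R\subseteq\Delta_{[n]}$ and $\mathcal C\subseteq\Delta_{[m]}$, each containing a positive vector, let
$$\|X\|_{(\mathcal R,\mathcal C)}=\max_{\mathbf r\in\mathcal R,\,\mathbf c\in\mathcal C}\big\|\mathrm{diag}(\mathbf r)^{1/2}X\,\mathrm{diag}(\mathbf c)^{1/2}\big\|_{\rm tr}.$$
Call $(a,b)$ an *envelope* of $X$ if $X=AB^\top$ with row norms $\|A_{(i)}\|_2\le a_i$ and $\|B_{(j)}\|_2\le b_j$. After rescaling the factors, Theorem 1 of [1] states that
$$\|X\|_{(\mathcal R,\mathcal C)}=\min_{\text{envelopes }(a,b)}\|a\|_{\mathcal R}\|b\|_{\mathcal C},\qquad\text{where }\ \|u\|_{\mathcal R}^2=\max_{\mathbf r\in\mathcal R}\sum_i\mathbf r_iu_i^2.\tag{1}$$

For $\gamma\ge1$, let $\|X\|_{[\gamma]}$ be the norm given by the constraints $\mathbf r_i\le\gamma\mu_i$ and $\mathbf c_j\le\gamma\mu_j$. Then $\|X\|_{[1]}$ is the $\mu$-weighted trace norm, and $\|X\|_{[\gamma]}=\|X\|_{\max}$ for $\gamma\ge\Gamma$. The learning guarantee of [1] concerns this family, with $\mu$ the average of the uniform weights and the marginals of the sampling distribution [2]. In that case we may take $\Gamma=2n$.

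### 1.2 Simultaneous approximation

Solutions that are nearly optimal for many norms of a *vector* have been studied in scheduling and clustering [3, 4, 5]. They need not exist, even in simple problems: for scheduling identical jobs on $d$ machines, the loss can be of order $\sqrt d$ [5].

For matrices, the closest result we know is due to Pisier [6]. His $K$-closedness theorem yields simultaneous near-best approximation in Schatten norms by triangular matrices. Here the pattern is arbitrary and the norms are not unitarily invariant. Fang et al. [7] combine max norm and trace norm penalties, but this does not tell us whether both minima can be approached together.

For arbitrary patterns, the only general bound we know is the elementary one. Filling in zeros loses at most a factor $\sqrt n$ in every local max norm, since a $0/1$ matrix has max norm at most $\sqrt n$.

## 2 Simultaneous completion

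A *box* is a set $\mathcal F=\{X:X_{ij}\in F_{ij}\ \forall i,j\}$, where each $F_{ij}\subseteq\mathbb R$ is nonempty and closed. Boxes describe exact observations, observations with bounded error, margin constraints and discrete rating scales. We call $\widehat X\in\mathcal F$ *$\alpha$-optimal* for a family of norms if
$$\|\widehat X\|\le\alpha\min_{X\in\mathcal F}\|X\|\quad\text{for every norm in the family.}$$

### 2.1 The usual minimizers

Neither standard estimator is a good candidate. Take uniform weights and $m=n$.

First, observe only the first row and column, and let them consist of ones. A completion of max norm $1$ has all of its factor rows equal, so it is the all-ones matrix. Its trace norm is $n$, while filling in zeros gives at most $2\sqrt n$.

Next, put $N=n-1$ and observe every entry except $(1,1)$. Let the rest of the first row and column equal $1$, and let all other entries equal $N^{-1/2}$. Setting $X_{11}=x\sqrt N$ gives trace norm $\sqrt N(x^2+3+2|x-1|)^{1/2}$, which is minimized only at $x=1$. That completion has max norm at least $\sqrt N$, while $x=0$ gives at most $3$.

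### 2.2 Trace norm and max norm

Choosing between the two minimizers entry by entry does much better.

**Theorem 1.**

(a) *Every box contains a matrix that is $\big(\frac1\pi\ln\ln\Gamma+O(1)\big)$-optimal for $\|\cdot\|_{[1]}$ and $\|\cdot\|_{\max}$.*

(b) *Let $M,D\ge2$ be integers and $m=n\ge2D^{2M}$. There is a partially observed matrix such that every completion within a factor $D/(4M)$ of the minimum trace norm exceeds the minimum max norm by a factor of at least $(\ln M-2)/\pi$.*

Take $D=M^2$ with $M$ as large as possible. For uniform weights, the best factor valid for all boxes is then
$$\frac1\pi\ln\ln n+O(\ln\ln\ln n).$$
Taking $M$ fixed shows that a constant factor in the max norm can force a polynomial factor in the trace norm. The constant $1/\pi$ comes from the classical estimates for triangular truncation [8, 9], applied to the roughly $\log n$ scales of an envelope.

### 2.3 The norms arising from $(\beta,\tau)$-decomposability

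In [1], the decomposability condition of Hazan et al. [10] is related to local max norms with *lower* bounds on the weights. The same method handles these norms.

**Proposition 1.** *Every box contains a matrix that is $O(\log\log\Gamma)$-optimal for all the norms given by the constraints $\mathbf r_i\ge t\mu_i$ and $\mathbf c_j\ge t'\mu_j$, with $t,t'\in[0,1]$.*

## 3 One completion for the whole interpolation

Being nearly minimal at the two ends does not immediately control $\|\cdot\|_{[\gamma]}$ in between, where the minimum can be much smaller than either end suggests. We must now combine about $\log\Gamma$ minimizers. Our main result is that this costs only a constant factor more than combining two.

**Theorem 2.** *Every box $\mathcal F$ contains a matrix $\widehat X$ such that*
$$\|\widehat X\|_{[\gamma]}\le O(\log\log\Gamma)\cdot\min_{X\in\mathcal F}\|X\|_{[\gamma]}\qquad\text{for all }\gamma\ge1.$$

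By Theorem 1(b), the order of this factor cannot be improved. The matrix $\widehat X$ is built by an explicit entrywise selection from $O(\log\Gamma)$ minimizers. When the sets $F_{ij}$ are intervals, each minimizer is the solution of a semidefinite program [1].

*Proof sketch for Theorem 2.* We first reduce to a sequence of values of $\gamma$ along which the minima change geometrically. Each corresponding minimizer has small sets of heavy rows and columns, outside of which its max norm is controlled.

We arrange the minimizers in a binary tree. Each row of $\widehat X$ scans the columns from heavy to light, taking its entries from successive ancestors in this tree. It falls back on an earlier minimizer while its envelope is too large.

For a given $\gamma$, the result splits into three parts. One has small max norm, one has small trace norm, and one is small in a norm that averages over rows and maximizes over columns. The switching points are chosen so that the loss from the tree and the loss from triangular truncation add rather than multiply. ∎

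## 4 A limitation and a learning guarantee

### 4.1 All symmetric local max norms

Call a local max norm *symmetric* if $\mathcal R$ and $\mathcal C$ are invariant under permutations. For vectors, near-optimality for the top-$k$ norms implies near-optimality for all symmetric norms [4]. Theorem 2 has no such extension, because the factorization in (1) may change with the norm.

**Theorem 3.** *Let $\alpha_n$ be the least number such that every box of $n\times n$ matrices contains an $\alpha_n$-optimal matrix for all symmetric local max norms. Then*
$$\sqrt{\frac{\log n}{\log\log n}}\ \lesssim\ \alpha_n\ \lesssim\ \log^3n.$$

### 4.2 Learning guarantee

Let $Y\in[-1,1]^{n\times m}$. We draw $s$ locations i.i.d. from an arbitrary distribution $\mathbf p$ and observe each entry with error at most $\eta$. Set $\mu_i=\frac12(\mathbf p_{i\bullet}+1/n)$, and similarly for the columns. Let $\widehat X$ be given by Theorem 2 for the box of matrices in $[-1,1]^{n\times m}$ that are within $\eta$ of every observation.

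For a submatrix $B=I\times J$ with $\mathbf p(B)>0$, let $\mathbf p^B$ be the conditional distribution on $B$, and let $s_B$ be the number of samples in $B$. Let $\gamma_B$ be the least $\gamma$ such that
$$\tfrac12\big(\mathbf p^B_{i\bullet}+1/|I|\big)\le\gamma\mu_i\quad(i\in I),\qquad\tfrac12\big(\mathbf p^B_{\bullet j}+1/|J|\big)\le\gamma\mu_j\quad(j\in J).\tag{2}$$
For uniform sampling, $\gamma_B=\max\{n/|I|,\,m/|J|\}$.

**Theorem 4.** *With probability at least $1-1/n$, every submatrix $B=I\times J$ with $s_B\geq1$ satisfies*
$$\sum_{ij}\mathbf p^B_{ij}\,|Y_{ij}-\widehat X_{ij}|\le2\eta+O\Big(1+\|Y\|_{[\gamma_B]}\log\log n\Big)\sqrt{\frac{(|I|+|J|)\log n}{s_B}}.$$

For the minimizer of a single norm $\|\cdot\|_{[\gamma]}$, the same argument gives the coefficient $\max\{1,\gamma_B/\gamma\}\|Y\|_{[\gamma]}$, which is smallest at $\gamma=\gamma_B$. Theorem 4 attains this smallest value on all submatrices together, up to the factor $\log\log n$.

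The difference between these bounds can be polynomial. Suppose sampling is uniform, $m=n$, and $Y$ has $\sqrt n$ orthogonal sign rows and is otherwise zero. Then $\|Y\|_{[\gamma]}=\min\{\sqrt\gamma,n^{1/4}\}$, and any single $\gamma$ loses a power of $n$ at either $\gamma_B=1$ or $\gamma_B=n^{1/4}$.

## 5 Summary

One completion can be nearly minimal along the whole interpolation between a weighted trace norm and the max norm, and the best possible factor has order $\log\log n$. Our results concern entrywise constraints, and do not address a constraint on the average loss. We have not determined the exponent of the logarithm in Theorem 3. We also leave open whether Theorem 2 extends to independent values of $\gamma$ for rows and columns, or to the exponent family of [1].

# Supplementary Materials

In the upper bounds we assume $0\notin\mathcal F$, since otherwise we can take $\widehat X=0$.

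## A Proof of Theorem 1

We begin with three standard facts.

**Lemma 1.**

(a) *$\|E\circ X\|_{(\mathcal R,\mathcal C)}\le\|E\|_{\max}\|X\|_{(\mathcal R,\mathcal C)}$.*

(b) *If matrices $X^k$ have disjoint column supports and envelopes $(a^k,\mathbf 1)$, then $\|\sum_kX^k\|_{\max}^2\le\max_i\sum_k(a^k_i)^2$. In particular, a block-diagonal matrix with all-ones blocks has max norm at most $1$.*

(c) *Divide the columns into $N$ ordered classes. If each row of $E$ is the indicator of an initial segment of classes, then $\|E\|_{\max}\le\frac1\pi\ln N+2$. If each row is the indicator of an interval of classes, twice this bound holds.*

*Proof.* For (a), take tensor products of the factor rows and use (1). For (b), take direct sums of the factors.

For (c), the $N\times N$ lower triangular all-ones matrix is $S^2$, where $S$ is lower triangular Toeplitz with coefficients $\binom{2l}{l}4^{-l}$. These are at most $(\pi l)^{-1/2}$ for $l\ge1$, so the rows and columns of $S$ have squared norms at most $\frac1\pi\ln N+2$. Repeating rows or columns does not change the max norm. An interval is a difference of two initial segments. ∎

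**Upper bound.** Let $X^1$ and $X^\infty$ minimize the two norms. Rescale so that $\|X^\infty\|_{\max}=1$, and put $\nu=\|X^1\|_{[1]}$.

Take an optimal envelope $(a,b)$ of $X^1$. Replace $a_i$ by the least power of two that is at least $\max\{a_i,\|a\|_\mu\}$, and do the same for $b$. Then $\|a\|_\mu\|b\|_\mu\le8\nu$, and $b$ takes $O(\log\Gamma)$ values.

Let $E_l$ be the indicator of $\{a_ib_j=2^l\}$. It is block-diagonal up to permutations, so Lemma 1(a,b) gives
$$\|E_l\circ X^1\|_{\max}\le2^l,\qquad\|E_l\circ X^\infty\|_{[1]}\le8\nu\,2^{-l}.$$
Set $E=\sum_{l\le0}E_l$ and $\widehat X=E\circ X^1+(1-E)\circ X^\infty\in\mathcal F$. By Lemma 1(c), both $E$ and $1-E$ have max norm at most $\lambda=\frac1\pi\ln\ln\Gamma+O(1)$. Hence $\|\widehat X\|_{\max}\le2+\lambda$ and $\|\widehat X\|_{[1]}\le(\lambda+8)\nu$.

**Lower bound.** For $t,u\in[M]$, take disjoint row blocks of sizes $D^{2t}$ and disjoint column blocks of sizes $D^{2(M+1-u)}$. Observe the value $1$ on the blocks with $t\le u$, and nothing else. The minimum max norm is $1$. Filling in zeros gives trace norm at most
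$$\sum_{t\le u}D^{M+1+t-u}\le2MD^{M+1}.$$

Let $X$ be a completion as in (b), and let $\bar X$ be its $M\times M$ matrix of block averages. We have $|\bar X_{tu}|D^{M+1+t-u}\le\|X\|_{\rm tr}\le\frac12D^{M+2}$. Thus $\sum_{u<t}|\bar X_{tu}|\le1$ for every $t$.

Let $H_{tu}=1/(u-t)$ off the diagonal and $H_{tt}=0$. Hilbert's inequality gives $\|H\|_{\rm op}\le\pi$, and
$$\langle\bar X,H\rangle\ge\sum_{l=1}^{M}\frac{M-l}{l}-M\ge M(\ln M-2).$$
Averaging factor rows shows that $\|X\|_{\max}\ge\|\bar X\|_{\max}\ge\|\bar X\|_{\rm tr}/M\ge(\ln M-2)/\pi$. ∎

## B Proof of Theorem 2

Write $N_\kappa=\|\cdot\|_{[1/\kappa]}$ for $\kappa\le1$, and put $N_4=N_1/4$. In both cases, (1) holds with the squared vector norm
$$\max\Big\{\sum_ir_iu_i^2:\ 0\le r_i\le\mu_i/\kappa,\ \sum_ir_i\le1\Big\}.$$
Let $\|X\|_{\rm mix}=\min\|a\|_\mu\|b\|_\infty$, with the minimum over envelopes. For $\kappa\le\kappa'$, it follows that
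$$N_{\kappa'}\le N_\kappa\le\frac{\kappa'}{\kappa}N_{\kappa'},\qquad N_\kappa(X)\le\min\Big\{\|X\|_{\max},\ \frac{\|X\|_{\rm mix}}{\sqrt\kappa},\ \frac{\|X\|_{[1]}}{\kappa}\Big\}.\tag{3}$$
Also, $\|X\|_{[1]}\le\mu(J)^{1/2}\|X\|_{\rm mix}$ when $X$ is supported on the columns $J$.

Put $L=\lceil\log_4\Gamma\rceil$ and $\Lambda=1+\log_2(L+3)$. We will prove the theorem with factor $O(\Lambda)$.

### B.1 Reduction to a geometric sequence

This step adapts the usual discretization of a $K$-functional [11]. On the grid $4^{-L},\dots,4^{-1},1,4$, let $\nu(\kappa)$ be $\min_{\mathcal F}N_\kappa$ rounded up to a power of $4$. By (3), each step $\kappa\to4\kappa$ either leaves $\nu$ unchanged (a *flat* step) or divides it by $4$ (a *falling* step). The last step is falling.

Let $\kappa_1<\dots<\kappa_K=4$ be the grid points that are neither entered by a flat step nor left by a falling step. We call $c\in[K]$ a *label* and write $\nu_c=\nu(\kappa_c)$. Between consecutive labels there is a step of each kind, so
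$$\nu_{c+1}\le\nu_c/4,\qquad\kappa_{c+1}\nu_{c+1}\ge4\kappa_c\nu_c,\qquad\kappa_{c+1}\ge16\kappa_c.\tag{4}$$
From any grid point, we reach some $\kappa_c$ by moving right along falling steps or left along flat steps. By (3), it therefore suffices to find $\widehat X\in\mathcal F$ with
$$N_{\kappa_k}(\widehat X)\lesssim\Lambda\nu_k\quad\text{for every label }k.\tag{5}$$

Let $X^c$ minimize $N_{\kappa_c}$ on $\mathcal F$. Take an envelope $(\nu_ca^c,b^c)$ in which $a^c$ and $b^c$ have vector norm at most $1$. The set $H=\{i:a^c_i>1\}$ has $\mu(H)\le\kappa_c$, since otherwise $r=\mu\mathbf 1_H/\mu(H)$ would violate this bound. Taking $r=\mu\mathbf 1_H/\kappa_c$ then gives $\|a^c\mathbf 1_H\|_\mu^2\le\kappa_c$. The same holds for $b^c$.

Round all coordinates of $a^c$ and $b^c$ up to the set $\{1,2,4,\dots\}$. They are then at most $2^{L+2}$. For $0\le c<K$, let
$$I_c=\{i:a^{c'}_i>1\text{ for some label }c'\le c\},$$
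and let $I_K=[n]$. Define column sets $J_c$ in the same way. Put
$$v^c=\nu_ca^c,\qquad g_c=4\sqrt{\kappa_c}\,\nu_c.$$
Each $g_c$ is a power of two. The matrix $X^c$ has envelope $(v^c,b^c)$, with $v^c=\nu_c$ outside $I_c$ and $b^c=1$ outside $J_c$. By (4),
$$\mu(I_c),\ \mu(J_c)\le2\kappa_c,\qquad\|v^c\mathbf 1_{I_c}\|_\mu\le g_c,\qquad\|b^c\mathbf 1_{J_c}\|_\mu\le4\sqrt{\kappa_c}.\tag{6}$$

We call $J_d\setminus J_{d-1}$ *strip $d$*, and we construct $\widehat X$ on the region
$$\Omega=\bigcup_dI_d\times(J_d\setminus J_{d-1}).$$
It is enough to prove (5) for this part, extended by zero. The transposed construction covers the remaining entries, together with the blocks $(I_d\setminus I_{d-1})\times(J_d\setminus J_{d-1})$. Deleting these blocks from it at most doubles its norm, by Lemma 1(a,b).

### B.2 A tree on the labels

We build a Cartesian tree [12] for the sequence $(g_c)$, with balanced ties. Start with the open interval $(0,K+1)$. In an interval $(x,y)$ that contains labels, choose a median $c$ of those labels at which $g$ is smallest. Set $c^-=x$ and $c^+=y$, and recurse on $(x,c)$ and $(c,y)$.

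The ancestors of $d$, including $d$ itself, are the labels $c$ with $c^-<d<c^+$. Those at least $d$ are $d,d^+,d^{++},\dots$, and those at most $d$ are $d,d^-,d^{--},\dots$. Along a path from the root, $g$ is nondecreasing, and the median rule ensures that each value occurs at most $\Lambda$ times. Therefore
$$\sum_{c:\ c^-<d<c^+}g_c\le2\Lambda g_d.\tag{7}$$

Define
$$U_c=I_c\setminus I_{c^-},\qquad S_d=\{c:c<d\le c^+\},\qquad Q_d=\{c:c^+=d\}.$$
The set $S_d$ is the chain of labels $d-1,(d-1)^-,\dots$, so the sets $U_c$ with $c\in S_d$ partition $I_{d-1}$. Its largest members form $Q_d$, and its other members are $d^-,d^{--},\dots$. For $c\in Q_d$, the sets $U_c$ are disjoint subsets of $U_d$. The values $g_c$ for $c\in Q_d$ are at least $g_d$, are nondecreasing in $c$, and repeat at most $\Lambda$ times each.

We now define thresholds $e_c,t_c$ and enlarged row weights $w^c$, in decreasing order of $c$. If $c^+=K+1$, let $w^c=v^c\mathbf 1_{U_c}$. If $c^+=d\le K$, let
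$$e_c=\max\Big\{1,\frac{g_c}{2g_d}\Big\},\qquad x_c=\max\Big\{\frac1K,\ \frac{\|v^d\mathbf 1_{U_c}\|_\mu}{g_d},\ \frac{\|w^d\mathbf 1_{U_c}\|_\mu}{\|w^d\|_\mu}\Big\},\qquad t_c=\frac{e_c}{x_c},$$
with $0/0=0$. Let $w^c$ vanish outside $U_c$, and set
$$(w^c_i)^2=(v^c_i)^2+t_c^2(w^d_i)^2\qquad(i\in U_c).\tag{8}$$
These definitions give
$$1\le e_c\le t_c\le Ke_c,\qquad g_c/2\le e_cg_d\le g_c,\qquad\sum_{c\in Q_d}x_c^2\le3.\tag{9}$$

Put $\rho_c=\|w^c\|_\mu^2/g_c^2$. By (8), $\rho_c\le1+\rho_d$ if $g_c=g_d$, and $\rho_c\le1+\rho_d/4$ otherwise. Iterating along $c,c^+,\dots$ gives $\rho_c\le\frac43\Lambda$. Thus
$$\|w^c\|_\mu\le Tg_c,\qquad\text{where }T=\sqrt{2\Lambda}.\tag{10}$$

### B.3 The selection rule

Let $J_{d,b}$ be the set of columns in strip $d$ with $b^d_j=b$. Order these classes by increasing $d$, and then by decreasing $b$. There are at most $(L+3)^2$ classes.

Fix a column $j\in J_{d,b}$. A label is *live* at $j$ if it belongs to $S_d\setminus Q_d$, or if it is some $c\in Q_d$ with $b>e_c$. Since $e_c$ is nondecreasing on $Q_d$, the live labels are the smallest members of $S_d$. Let $\ell$ be the largest live label, or $0$ if there is none. Then $\ell\ge d^-$.

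We give each entry $(i,j)$ with $i\in I_d$ a *source* $\sigma$ and a *fallback* $h$.

- If $i\in U_c$ with $c$ live, then $h=c^-$. The source is $d$ if $c\in Q_d$ and $b\le t_c$, and is $c$ otherwise.
- If $i\in I_d\setminus I_\ell$, then $h=\ell$ and the source is $d$.

In either case, $i\in U_\sigma$, $i\notin I_h$ and $j\notin J_h$. With the convention $\nu_0=\infty$, define
$$\widehat X_{ij}=\begin{cases}X^h_{ij}&\text{if }w^\sigma_ib^\sigma_j>T\nu_h,\\X^\sigma_{ij}&\text{otherwise.}\end{cases}$$
In the first case we call the entry *diverted*. Every entry of $\widehat X$ on $\Omega$ lies in the corresponding set $F_{ij}$.

**Lemma 2.** *Along a row of $\Omega$, the source is nondecreasing, the weight $w^\sigma_ib^\sigma_j$ is nonincreasing, and $\nu_h$ is nondecreasing. Consequently, the diverted entries with a given fallback form an interval of classes, and so do the undiverted entries with a given source.*

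*Proof.* Let $c_0$ be the least label with $i\in I_{c_0}$, and let $c_{r+1}=c_r^+$. The labels in this sequence are exactly those $c$ with $i\in U_c$.

The row begins in strip $c_0$, with source $c_0$. By the selection rule and the inequality $e_c\le t_c$, the source passes from $c_r$ to $c_{r+1}$ in strip $c_{r+1}$, as soon as $b\le t_{c_r}$. While the source is fixed, $b^\sigma_j$ is nonincreasing and at least $1$. At a change of source, the weight cannot increase, because $w^{c_r}_i\ge t_{c_r}w^{c_{r+1}}_i$ by (8).

The fallback is the largest live label below $c_0$, or $0$ if there is none. From strip $c_0$ onward, the set of live labels below $c_0$ can only shrink. So $h$ is nonincreasing and $\nu_h$ is nondecreasing. It follows that the diverted entries form an initial segment of the row, which gives the last claim. ∎

The region $\Omega$ is partitioned into rectangles of three types, which we call *pieces*.

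1. For each label $c$, the entries with source $c$ and $b^c_j=1$. Their row set is $U_c$, their fallback is $c^-$, and they lie in strips numbered at most $c^+$. (At a column of $J_{c,1}$, no member of $Q_c$ is live, so $\ell=c^-$.)
2. For $c\in Q_d$ and $e_c<b\le t_c$, the rectangle $U_c\times J_{d,b}$, with source $d$ and fallback $c^-$.
3. For $b>1$, the rectangle $(I_d\setminus I_\ell)\times J_{d,b}$, with source $d$ and fallback $\ell$.

On a piece, $\sigma$, $h$ and $b=b_j^\sigma$ are constant, so each row is either wholly diverted or wholly undiverted. The undiverted part has envelope $(bv^\sigma,\mathbf 1)$ and the diverted part has envelope $(\nu_h\mathbf 1,\mathbf 1)$, each restricted to its own rows.

By Chebyshev's inequality, the restriction of $\widehat X$ to a piece with row set $U$ has mixed norm at most
$$b\|v^\sigma\mathbf 1_U\|_\mu+\frac bT\|w^\sigma\mathbf 1_U\|_\mu.$$
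By (6), (10) and the definition of $x_c$, this is at most
$$2g_c\ \text{ (type 1)},\qquad2bx_cg_d\ \text{ (type 2)},\qquad2bg_d\ \text{ (type 3)}.\tag{11}$$

### B.4 Three estimates

**Lemma 3.** *For each label $h$, the part of $\widehat X$ with fallback $h$ has max norm $\lesssim\Lambda\nu_h$.*

*Proof.* The matrix $X^h$ has max norm at most $\nu_h$ once the rows $I_h$ and the columns $J_h$ are deleted. The diverted entries therefore contribute $\lesssim\Lambda\nu_h$, by Lemma 2 and Lemma 1(a,c).

Pieces with the same fallback have disjoint column sets, so we can apply Lemma 1(b) to the undiverted entries. Fix a row $i$, and use the notation of the proof of Lemma 2. Suppose its first undiverted entry with fallback $h$ has source $c_r$ and $b^{c_r}_j=b$.

For each source, the row meets at most one piece for each value of $b_j^\sigma$, and these values are powers of two. The sum of squares in Lemma 1(b) is therefore at most
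$$\frac43\Big[(bv^{c_r}_i)^2+\sum_{r'>r}\big(t_{c_{r'-1}}v^{c_{r'}}_i\big)^2\Big]\le\frac43(bw^{c_r}_i)^2\le\frac43T^2\nu_h^2.$$
The first inequality follows by iterating (8), since $b$ and all the $t_c$ are at least $1$. The second holds because the entry is undiverted. ∎

**Lemma 4.** *For each label $k$, the part of $\widehat X$ with fallback less than $k$ and column outside $J_k$ has mixed norm $\lesssim\Lambda g_k$.*

*Proof.* Charge to a label $c$ its pieces of types 1 and 2, and the pieces of type 3 with $d=c^+$ and $\ell=c^-$. On the latter, $c$ is not live, so $b\le e_c$. Summing (11) over powers of two and using (9), the total charge is at most $2g_c+4g_c+4g_c=10g_c$.

A piece that has fallback less than $k$ and meets a column outside $J_k$ is charged to some $c$ with $c^-<k<c^+$. This is immediate for types 1 and 2. For type 3, we have $\ell<k\le d-1$, so $S_d$ has a next member $c$ above $\ell$. This member is not live, so $c^+=d$ and $c^-=\ell$. Now apply (7). ∎

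**Lemma 5.** *The part of $\widehat X$ in strip $d$ has weighted trace norm $\lesssim\Lambda g_d\sqrt{\kappa_d}=4\Lambda\kappa_d\nu_d$.*

*Proof.* Each power of two equals $e_c$ for at most $2\Lambda$ labels $c\in Q_d$. Since $t_c\le Ke_c$, every $b\ge1$ satisfies
$$\sum_{c\in Q_d:\ e_c<b}\min\{1,t_c/b\}^2\le2\Lambda\sum_{l:\ 2^l<b}\min\{1,K2^l/b\}^2\lesssim\Lambda^2.\tag{12}$$
We divide the entries of the strip into four groups.

*Entries with source in $S_d\setminus Q_d$.* These sources are ancestors of $d$. By (6), (7) and (11), they contribute $\lesssim\Lambda g_d\sqrt{\kappa_d}$.

*Entries with source $c\in Q_d$.* These lie in the type 1 piece of $c$, in columns with $b^d_j>t_c$. By (9), $g_c\le2g_dx_ct_c$. Using (11) and Cauchy–Schwarz, their total contribution is at most
$$4g_d\sum_{c\in Q_d}x_ct_c\,\mu\{j\in J_d:b^d_j>t_c\}^{1/2}\le4\sqrt3\,g_d\Big(\sum_{j\in J_d}\mu_j\sum_{c\in Q_d:\ t_c<b^d_j}t_c^2\Big)^{1/2}.$$
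By (12) and (6), this is $\lesssim\Lambda g_d\sqrt{\kappa_d}$.

*Undiverted entries with source $d$.* By (6), the restriction of $X^d$ to $I_d\times J_d$ has weighted trace norm at most $4g_d\sqrt{\kappa_d}$. By Lemma 2 and Lemma 1(a,c), selecting these entries costs a factor $O(\Lambda)$.

*Diverted entries with source $d$.* Within the strip, the pieces with source $d$ are rectangles $P=U\times J_{d,b}$. We need only consider those with $h\ne0$. Put
$$\theta_P=T\nu_h/b,\qquad z_P=\theta_P\,\mu\{i\in U:w^d_i>\theta_P\}^{1/2},\qquad y_P=b\,\mu(J_{d,b})^{1/2}.$$
The diverted part of $P$ has weighted trace norm at most $z_Py_P/T$.

Along any row, $\theta_P$ at least doubles from one rectangle to the next, since $b$ at least halves and $\nu_h$ does not decrease. Thus
$$\sum_Pz_P^2\le\tfrac43\|w^d\|_\mu^2\le\tfrac43T^2g_d^2.$$
For each $b$, there is at most one rectangle not of type 2, and (12) shows that $O(\Lambda^2)$ are of type 2. Hence $\sum_Py_P^2\lesssim\Lambda^2\kappa_d$ by (6). Cauchy–Schwarz gives $\sum_Pz_Py_P/T\lesssim\Lambda g_d\sqrt{\kappa_d}$. ∎

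### B.5 Conclusion

Fix a label $k$. An entry with fallback at least $k$ has its column outside $J_k$. So $\Omega$ is the disjoint union of the entries with fallback $h\ge k$, the entries in Lemma 4, and the strips $d\le k$. By (3) and Lemmas 3–5,
$$N_{\kappa_k}(\mathbf 1_\Omega\circ\widehat X)\lesssim\Lambda\Big(\sum_{h\ge k}\nu_h+\frac{g_k}{\sqrt{\kappa_k}}+\frac1{\kappa_k}\sum_{d\le k}\kappa_d\nu_d\Big)\lesssim\Lambda\nu_k,$$
where both sums are geometric by (4). This proves (5). ∎

## C Proof of Theorem 3

Write $\|\cdot\|_{k,l}$ for the symmetric norm given by $\mathbf r_i\le1/k$ and $\mathbf c_j\le1/l$. Its row vector norm is the root mean square of the $k$ largest coordinates, and similarly for columns.

**Upper bound.** Let $k$ and $l$ range over the $L=1+\lfloor\log_2n\rfloor$ powers of two in $[n]$. Let $X^{k,l}$ minimize $\|\cdot\|_{k,l}$ on $\mathcal F$, with value $\nu_{k,l}$. By (1), deleting fewer than $k$ rows and fewer than $l$ columns from $X^{k,l}$ leaves max norm at most $\nu_{k,l}$.

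Let $I_k$ consist of the rows deleted for some $(k',l)$ with $k'\le k$. For the largest $k$, put $I_{2k}=[n]$. Then $I_1=\emptyset$ and $|I_{2k}|\le4kL$. Define $J_l$ similarly, and set $\widehat X=X^{k,l}$ on $(I_{2k}\setminus I_k)\times(J_{2l}\setminus J_l)$.

Fix symmetric $\mathcal R,\mathcal C$ and any $X\in\mathcal F$. Let $\varphi(k)$ be the $\mathcal R$-norm of an indicator of $k$ rows, and define $\psi(l)$ likewise for $\mathcal C$. Averaging weight vectors over permutations of the largest coordinates of an envelope shows, by (1), that
$$\varphi(k)\psi(l)\|X\|_{k,l}\le\|X\|_{(\mathcal R,\mathcal C)}.$$
Since $\varphi^2$ and $\psi^2$ are subadditive, each block of $\widehat X$ has norm at most $4L\varphi(k)\psi(l)\nu_{k,l}\le4L\|X\|_{(\mathcal R,\mathcal C)}$. There are $L^2$ blocks, so $\alpha_n\le4L^3$.

**Lower bound.** We may assume $n$ is large. Let $M$ be the largest power of two with $2D^{4M}\le n$, where $D=8M$. Then $M$ has order $\log n/\log\log n$.

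Take disjoint blocks of sizes $D^{4t}$, $t\in[M]$, in both the rows and the columns. Let $H$ be the Sylvester Hadamard matrix of order $M$. Observe the value $D^{-t-u}$ on block $(t,u)$ exactly when $H_{tu}=1$, which holds for at least half of the blocks.

Let $X$ be $\alpha$-optimal. We claim that $\alpha\ge\sqrt M/4$, and may assume $\alpha\le M/4$. Let $\bar X_{tu}$ be $D^{t+u}$ times the average of $X$ on block $(t,u)$.

For an unobserved block $(t,u)$, take $k=D^{4t}$ and $l=D^{4u}$. The absolute value of the block average is at most $\|X\|_{k,l}$. The completion by zeros has $\|\cdot\|_{k,l}$-norm at most
$$D^{-t-u}\sum_{(t',u')\ne(t,u)}D^{-|t'-t|-|u'-u|}\le\frac{16}{D}\,D^{-t-u}.$$
Hence $|\bar X_{tu}|\le16\alpha/D\le1/2$. It follows that $\langle\bar X,H\rangle\ge M^2/4$, and so $\|\bar X\|_{\rm tr}\ge M^{3/2}/4$.

Now let $\mathbf r_i=D^{-2t}/Z$ on block $t$ and $\mathbf r_i=0$ elsewhere, where $Z=\sum_tD^{2t}$. Let $\mathcal R=\mathcal C$ be the convex hull of the permutations of $\mathbf r$. Compressing to the normalized block indicators gives
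$$\|X\|_{(\mathcal R,\mathcal C)}\ge\|\bar X\|_{\rm tr}/Z\ge M^{3/2}/(4Z).$$
On the other hand, let $f=D^{-t}$ on block $t$ and $f=0$ elsewhere. Then $ff^\top$ is a completion, and its norm is $\|f\|_{\mathcal R}^2=M/Z$ by the rearrangement inequality. Thus $\alpha\ge\sqrt M/4$. ∎

## D Proof of Theorem 4

Put $E=\widehat X-Y$. Its entries have absolute value at most $2$, and at most $2\eta$ at sampled locations. Since $Y\in\mathcal F$, Theorem 2 gives $\|E\|_{[\gamma]}\lesssim\|Y\|_{[\gamma]}\log\log n$ for all $\gamma$. Let $\|\cdot\|_B$ be the trace norm on $B$ weighted by the left-hand sides of (2). Then
$$\|E\|_B\le\|E\|_{[\gamma_B]}\lesssim\|Y\|_{[\gamma_B]}\log\log n.\tag{13}$$

Fix $B=I\times J$ and an integer $\rho\ge1$, and put $N=|I|+|J|$. The theorem is trivial when $s_B<N\log n$, so condition on a value $s_B\ge N\log n$. The samples in $B$ are then i.i.d. from $\mathbf p^B$.

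For any sampling distribution on $B$, the proof of Theorem 3 in [2] bounds the expected Rademacher complexity of the unit ball of its smoothed weighted trace norm by
$$O\Big(\sqrt{N\log N/s_B}+N\log N/s_B\Big).$$
We apply this to $\mathbf p^B$, followed by symmetrization, contraction and McDiarmid's inequality [13]. With probability at least $1-n^{-4\rho N}$, every $Z$ with $\|Z\|_B\le\rho$ satisfies
$$\sum_{ij}\mathbf p^B_{ij}\min\{|Z_{ij}|,2\}\le\frac1{s_B}\sum_{t:\,(i_t,j_t)\in B}\min\{|Z_{i_tj_t}|,2\}+O\Big(\rho\sqrt{\frac{N\log n}{s_B}}\Big).$$

At most $n^{2N}$ submatrices have $|I|+|J|=N$. The total failure probability is therefore at most $\sum_{N\ge2}\sum_{\rho\ge1}n^{2N-4\rho N}\le1/n$. Taking $Z=E$ and $\rho=1+\lfloor\|E\|_B\rfloor$, and using (13), proves the theorem. ∎

## E Proof of Proposition 1

For $z=(x,y)\in\{0,1\}^2$, let $\|\cdot\|_z$ be the local max norm with $\mathcal R=\{\mu\}$ if $x=1$ and $\mathcal R=\Delta_{[n]}$ if $x=0$. Let $y$ determine $\mathcal C$ in the same way.

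The row set in the proposition is $t\mu+(1-t)\Delta_{[n]}$, and the column set is analogous. Weighted trace norms are monotone in the weights, and $\sqrt{r+r'}\le\sqrt r+\sqrt{r'}$. So each norm in the proposition lies between the maximum and the sum of the four quantities
$$\sqrt{t^x(1-t)^{1-x}\,t'^{\,y}(1-t')^{1-y}}\ \|X\|_{(x,y)}.$$
It therefore suffices to treat the four norms $\|\cdot\|_z$.

Let $X^z$ be their minimizers, with values $\nu_z$. On each side, take the coordinatewise maximum of $\mathbf 1$ and the normalized optimal envelopes, and round up to powers of two. This gives vectors $a,b$ that take $O(\log\Gamma)$ values and satisfy $\|a\|_\mu,\|b\|_\mu\lesssim1$. With entrywise division, they also satisfy
$$\|X^z/W^z\|_{\max}\le1,\qquad\text{where }W^z_{ij}=\nu_za_i^xb_j^y.$$

At each entry, let $\widehat X$ use the $X^z$ with the smallest $W^z_{ij}$, breaking ties in a fixed order. Let $E^z$ indicate where $X^z$ is used. The comparisons with the two adjacent corners of $\{0,1\}^2$ restrict $E^z$ to a rectangle. The comparison with the opposite corner is a threshold on $a_ib_j$ or on $a_i/b_j$. Lemma 1(c) therefore gives $\|E^z\|_{\max}\lesssim\log\log\Gamma$.

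Now consider $E^{z'}\circ W^{z'}/W^z$, whose entries are at most $1$. If $z'$ is equal or adjacent to $z$, the ratio $W^{z'}/W^z$ depends only on the row or only on the column, so this matrix has max norm $\lesssim\log\log\Gamma$. If $z'$ is opposite to $z$, the level sets of the ratio are block-diagonal and its values are geometric, so the max norm is at most $2$.

Summing over $z'$ and using Lemma 1(a) gives $\|\widehat X/W^z\|_{\max}\lesssim\log\log\Gamma$. By (1), $\|\widehat X\|_z\lesssim\nu_z\log\log\Gamma$. ∎
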